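\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\Large\bf A Short Proof That the Forward FAPINV Algorithm\\[1mm] Is Well-Defined for H-Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Salkuyeh, Rafiei and Roohani showed that the forward FAPINV algorithm does not break down on an H-matrix, and that its pivots are bounded below in modulus by those computed for the comparison matrix. We give a short proof that starts from the definitions. The comparison matrix is allowed a smaller drop tolerance, so that one estimate, used twice, replaces the separate arguments for M-matrices, for the exact process and for the incomplete process. The proof also covers the associated ILU preconditioner, provided the unit diagonals of the inverse factors are kept. Exact arithmetic is assumed throughout.
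\end{abstract}

\section{Introduction}

Suppose that a large sparse system
\[
Ax=b,\qquad A=(a_{ij})\in\mathbb{R}^{n\times n},
\]
is to be solved by a Krylov subspace method. Such a method usually needs a preconditioner. Two common choices are an incomplete LU (ILU) factorization of $A$ and a factored approximate inverse $A^{-1}\approx ZDW$, with $W$ and $Z^T$ unit lower triangular and $D$ diagonal. Both constructions discard entries to keep the factors sparse, and they break down if a pivot vanishes.

Breakdown can often be excluded for the following classes. Here and below, inequalities and absolute values are entrywise. A nonsingular matrix is an \emph{M-matrix} if its off-diagonal entries are nonpositive and its inverse is nonnegative. The \emph{comparison matrix} $\hat A$ of $A$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. When $\hat A$ is an M-matrix, $A$ is called an \emph{H-matrix}.

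The idea of bounding quantities formed from $A$ by those formed from $\hat A$ goes back to Ostrowski \cite{Ost}. In \cite{MV}, Meijerink and van der Vorst proved that incomplete factorizations of M-matrices exist, and compared them with the complete ones. H-matrices were treated by Manteuffel \cite{Man} and by Varga, Saff and Mehrmann \cite{VSM}. For approximate inverses, Benzi, Meyer and T\r{u}ma \cite{BMT} obtained such results for the AINV method, by comparing incomplete pivots with exact ones and the pivots of $A$ with those of $\hat A$. Cerd\'an et al.\ \cite{Cer} proved existence, for H-matrices, of block preconditioners based on the Sherman--Morrison--Woodbury formula.

The FAPINV algorithm originates with Luo \cite{Luo}, and its forward version, FFAPINV, is due to Zhang \cite{Zha}. Lee and Zhang \cite{LZ} proved that the backward version is well-defined for M-matrices. In \cite{SRR}, Salkuyeh, Rafiei and Roohani established the theorem considered here: if $A$ is an H-matrix, and FFAPINV with a common drop tolerance produces $D={\rm diag}(d_j)$ from $A$ and $\hat D={\rm diag}(\hat d_j)$ from $\hat A$, then
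\begin{equation}\label{main}
\Big|\frac1{d_j}\Big|\ \ge\ \frac1{\hat d_j}\ >\ 0,\qquad j=1,\ldots,n.
\end{equation}
Their proof, the only one we know for this algorithm, follows the plan of \cite{BMT} and has three stages. The first is a theorem on M-matrices, for whose proof the reader is referred to \cite{LZ}. The second treats the process without dropping. It regards the entries of the factors as rational functions, builds auxiliary factors from the entries of $\hat A$ and the pivots of $A$, carries five families of inequalities through an induction, and compares polynomial expansions term by term for each sign of $a_{jj}$. The third stage, which is sketched, repeats the second with dropping.

In this paper we prove (\ref{main}) by a single induction, without auxiliary factors, expansions or any quoted theorem. We first rewrite the algorithm so that the triangle inequality compares the runs on $A$ and $\hat A$ directly. We then let the two runs have different tolerances. As a result no separate M-matrix theorem is needed: the estimate that compares $A$ with $\hat A$ also compares the incomplete run on $\hat A$ with the exact one. Both comparisons come from the work cited above. Our contribution is to obtain them from one short estimate.

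Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 carries it over to the ILU preconditioner of \cite{SRR}, and Section 5 concludes.

\section{The FFAPINV algorithm}

For a tolerance $\tau\ge0$, let $T_\tau(x)=0$ if $|x|<\tau$ and $T_\tau(x)=x$ otherwise. On vectors $T_\tau$ acts entrywise. This map is odd, $T_0$ is the identity, and
\begin{equation}\label{drop}
|x|\le y,\quad 0\le\sigma\le\tau\qquad\Longrightarrow\qquad |T_\tau(x)|\le T_\sigma(y).
\end{equation}
Indeed, either $T_\tau(x)=0$, or $y\ge|x|\ge\tau\ge\sigma$ and neither number is dropped. The following is Algorithm 2 of \cite{SRR} with the four dropping steps prescribed there.

\bigskip
\noindent\underline{{\bf Algorithm 1:} FFAPINV with tolerance $\tau$}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $W:=I$, $Z:=I$
\item For $j=1,\ldots,n$, Do
\item \qquad $\beta_i:=T_\tau\big(d_i(a_{ji}+\sum_{k<i}a_{jk}z_{ki})\big)$ for all $i<j$
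\item \qquad $w_{ji}:=T_\tau\big(-\beta_i-\sum_{i<k<j}\beta_kw_{ki}\big)$ for all $i<j$
\item \qquad $\alpha_i:=T_\tau\big(d_i(a_{ij}+\sum_{k<i}w_{ik}a_{kj})\big)$ for all $i<j$
\item \qquad $z_{ij}:=T_\tau\big(-\alpha_i-\sum_{i<k<j}\alpha_kz_{ik}\big)$ for all $i<j$
\item \qquad $p_j:=a_{jj}+\sum_{k<j}w_{jk}a_{kj}$; \quad $d_j:=1/p_j$
\item EndDo
\end{enumerate}

The numbers $p_j$ are the \emph{pivots}. Let $w_j$ be the $j$th row of $W$, and let $z_j$ and $e_j$ be the $j$th columns of $Z$ and $I$. Both $w_j$ and $z_j$ have a $1$ in position $j$ and zeros after it. The subscripts $j*$ and $*j$ denote the $j$th row and column of a matrix. Put
\[
N={\rm diag}(a_{11},\ldots,a_{nn})-A.
\]
Then $-\beta_i=T_\tau(d_iN_{j*}z_i)$ and $-\alpha_i=T_\tau(d_iw_iN_{*j})$, so step $j$ reads
\begin{align}
w_j&=e_j^T+T_\tau\Big(\sum_{i<j}T_\tau(d_iN_{j*}z_i)\,w_i\Big),\label{w}\\
z_j&=e_j+T_\tau\Big(\sum_{i<j}T_\tau(d_iw_iN_{*j})\,z_i\Big),\label{z}\\
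p_j&=a_{jj}-w_jN_{*j}=w_jAe_j.\label{p}
\end{align}
Replacing $A$ by $\hat A$ replaces $N$ by $|N|$ and $a_{jj}$ by $|a_{jj}|$.

For $\tau=0$ the algorithm is the classical biconjugation process, called FFINV in \cite{SRR}. We recall its basic property, with the usual proof.

\bigskip
\noindent{\bf Lemma 1.} {\it If $\tau=0$ and $p_1,\ldots,p_{j-1}$ are nonzero, then the first $j-1$ entries of $w_jA$ vanish, and $w_iAz_k=\delta_{ik}p_k$ for $i,k\le j$.}

\medskip
\noindent{\bf Proof.} We use induction on $j$. For $k<j$, Eqs.\ (\ref{w}) and (\ref{z}) give
\[
w_jAz_k=A_{j*}z_k+N_{j*}z_k=0,\qquad w_kAz_j=w_kA_{*j}+w_kN_{*j}=0.
\]
The vectors $z_1,\ldots,z_{j-1}$ span the same space as $e_1,\ldots,e_{j-1}$. Hence the first $j-1$ entries of $w_jA$ vanish, and $w_jAz_j=w_jAe_j=p_j$. \qquad$\Box$

\section{Existence for H-matrices}

\noindent{\bf Theorem 1.} {\it Let $A$ be an H-matrix and let $0\le\sigma\le\tau$. Apply Algorithm 1 to $A$ with tolerance $\tau$ and to $\hat A$ with tolerance $\sigma$, and mark the output of the second run by hats. Put $s_j=1$ if $a_{jj}\ge0$ and $s_j=-1$ otherwise. Then neither run breaks down, and for $j=1,\ldots,n$,}
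\begin{equation}\label{claim}
|w_j|\le\hat w_j,\qquad |z_j|\le\hat z_j,\qquad s_jp_j\ge\hat p_j>0.
\end{equation}

\noindent{\bf Proof.} We use induction on $j$, for all such triples $(A,\tau,\sigma)$ at once. Suppose that (\ref{claim}) holds for all indices $i<j$; for $j=1$ this assumes nothing. Then $|d_i|\le\hat d_i$ for $i<j$, and (\ref{w})--(\ref{p}) are defined in both runs. The triangle inequality and (\ref{drop}), applied to (\ref{w}), give
\[
|w_j|\le e_j^T+T_\sigma\Big(\sum_{i<j}T_\sigma\big(\hat d_i|N_{j*}|\hat z_i\big)\,\hat w_i\Big)=\hat w_j.
\]
Applied to (\ref{z}), they give $|z_j|\le\hat z_j$. By (\ref{p}),
\begin{equation}\label{piv}
s_jp_j\ \ge\ |a_{jj}|-|w_j|\,|N_{*j}|\ \ge\ |a_{jj}|-\hat w_j|N_{*j}|\ =\ \hat p_j.
\end{equation}

It remains to show that $\hat p_j>0$. Since $\hat A$ is its own comparison matrix, (\ref{piv}) also holds for the triple $(\hat A,\sigma,0)$. There it says that $\hat p_j$ is at least the $j$th pivot of $\hat A$ computed without dropping. So we may assume $\sigma=0$. The entries of the row $\hat w_j\hat A$ before position $j$ are then zero by Lemma 1. The entry in position $j$ is $\hat p_j$. The entry in a position $k>j$ is $-\sum_{i\le j}\hat w_{ji}|a_{ik}|\le0$. If $\hat p_j\le0$, we would therefore have $\hat w_j\hat A\le0$, and multiplying by $\hat A^{-1}\ge0$ would give $\hat w_j\le0$. This contradicts $\hat w_{jj}=1$. \qquad$\Box$

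\bigskip
The H-matrix results of \cite{SRR} are special cases. The next corollary is their Theorem 3, and for $\tau=0$ it gives their Theorem 2 and Corollary 1.

\bigskip
\noindent{\bf Corollary 1.} {\it If $A$ is an H-matrix and the same tolerance $\tau\ge0$ is used for $A$ and $\hat A$, then {\rm(\ref{main})} holds and $d_j$ has the sign of $a_{jj}$.}

\medskip
\noindent{\bf Proof.} Take $\sigma=\tau$ in Theorem 1, and note that $|a_{jj}|\ge\hat p_j>0$ by (\ref{piv}). \qquad$\Box$

\bigskip
The M-matrix case, which was the starting point in \cite{SRR}, is now a consequence too. We write the tolerance as an argument.

\bigskip
\noindent{\bf Corollary 2.} {\it If $A$ is an M-matrix and $0\le\sigma\le\tau$, then}
\[
0\le W(\tau)\le W(\sigma),\qquad 0\le Z(\tau)\le Z(\sigma),\qquad p_j(\tau)\ge p_j(\sigma)>0.
\]

\noindent{\bf Proof.} From $1=(AA^{-1})_{jj}\le a_{jj}(A^{-1})_{jj}$ we get $a_{jj}>0$, so $A=\hat A$. Apply Theorem 1 to $(A,\tau,\tau)$ and to $(A,\tau,\sigma)$. \qquad$\Box$

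\bigskip
\noindent{\bf Remark.} The matrix $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ has $p_2(0)=3/2$ and $p_2(1)=2$. Thus the assumption $\sigma\le\tau$ cannot be removed. The example also shows that the inequality between exact and incomplete pivots printed in Theorem 1 of the arXiv version of \cite{SRR} should be reversed. This does not affect (\ref{main}), for which only the positivity of those pivots is used there.

\section{The ILU preconditioner based on FFAPINV}

The ILUFF algorithm \cite[Algorithm 3]{SRR} obtains a factorization $A\approx LD^{-1}U$ by storing the multipliers $L_{ji}=d_iA_{j*}z_i$ and $U_{ij}=d_iw_iA_{*j}$ for $i<j$. Its dropping differs from that of Algorithm 1. A multiplier is used only if its modulus exceeds $\tau$, and small entries of $w_j$ and $z_j$ are removed after every update. We assume that the unit diagonal entries are never removed, which is automatic for $\tau\le1$.

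Let $S_\tau(x)=x$ if $|x|>\tau$ and $S_\tau(x)=0$ otherwise. Step $j$ of ILUFF starts from a zero row $u$ and a zero column $v$ and performs, for $i=1,\ldots,j-1$,
\begin{equation}\label{ilu}
u:=T_\tau\big(u+S_\tau(d_iN_{j*}z_i)\,w_i\big),\qquad
v:=T_\tau\big(v+S_\tau(d_iw_iN_{*j})\,z_i\big).
\end{equation}
It then sets $w_j=e_j^T+u$, $z_j=e_j+v$ and $d_j=1/p_j$, with $p_j$ as in (\ref{p}).

\bigskip
\noindent{\bf Theorem 2.} {\it Theorem 1 remains true when ILUFF, with the unit diagonals kept, is used in place of Algorithm 1.}

\medskip
\noindent{\bf Proof.} Property (\ref{drop}) also holds for $S$, since $|x|>\tau$ implies $y>\sigma$. Under the induction hypothesis, each update (\ref{ilu}) therefore preserves $|u|\le\hat u$ and $|v|\le\hat v$. This gives $|w_j|\le\hat w_j$ and $|z_j|\le\hat z_j$. From (\ref{piv}) on, the proof of Theorem 1 is unchanged, because the two algorithms have the same pivot formula and coincide at tolerance zero. \qquad$\Box$

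\section{Conclusion}

For an H-matrix, a run of FFAPINV is dominated entrywise by any run on the comparison matrix with the same or a smaller tolerance. Used once, this fact gives the pivot bound of \cite{SRR}. Used again, it reduces the absence of breakdown to the exact process on $\hat A$, where it follows from $\hat A^{-1}\ge0$. The same argument applies to ILUFF when the unit diagonals are kept.

\end{document}
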